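# Near-Optimal Repair of Stochastic Systems for Omega-regular Properties under Bounded Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how cheaply the traces of a system with both nondeterministic and probabilistic behaviour can be rewritten online to satisfy an ω-regular property. The system is a labelled Markov decision process, the property is a nondeterministic Büchi automaton, and rewritings are performed by a weighted Büchi transducer. A rewriting is charged for the cheapest transducer run that produces it, among the runs whose output stays within a given lag of the emitted output. For letter-to-letter transducers the lag bound is no restriction. We show that the optimal mean cost can be approximated to any precision in doubly exponential time, both in expectation and at any prescribed confidence, and that finite memory suffices for near-optimal repair. The same holds for discounted costs with a fixed discount factor, and supremum and limit-superior costs can be optimized exactly. The main tool is an effective convergence rate for turn-based stochastic games over max-plus matrices. Exact comparison of mean costs is undecidable, and without a lag bound even approximation is impossible.

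## 1 Introduction

When model checking shows that a system violates an ω-regular specification, one remedy is to correct its traces as they are produced. Dave, Krishna, Murali and Trivedi [10] describe the permitted corrections by a *repair machine*, a weighted nondeterministic transducer, and ask for the least cost at which every trace can be corrected. Their main results [10, Theorems 2–4] solve a game on the product of the system, the machine and the specification. The stated bounds are NP ∩ co-NP for discounted-sum and mean costs, and P for supremum and limit-superior costs.

Those results have two limits. First, the system has no probabilistic behaviour, and the repair of Markov decision processes is left in [10] as future work. Second, the product game makes the repairing player commit online to a run of the specification automaton, and charges her for the machine run she plays. The definition in [10] asks only that the output satisfy the specification, and charges the *cheapest* run with the same input and output. *This paper removes both limits, provided that the runs being compared have bounded lag.*

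**Example 1.** A server receives requests of two kinds, and a padding unit hides the kind by emitting the same symbol for both. The unit has one profile for each kind and may start in either. Serving a request under the wrong profile costs 1, and changing the profile after a request costs 1.

If the played run is charged, an adversary forces mean cost 1. But all runs have the same output, so consider the cheapest one. The best costs of ending in the two profiles differ by 0 or 1, and the smaller of them grows exactly when the difference drops from 1 to 0. An adversary can therefore force only 1/2. If requests are fair coin flips, the difference is 1 for two thirds of the time, and the mean cost is 1/3 almost surely.

In general the costs of competing runs drift arbitrarily far apart. Which run survives may then depend on later choices of the repairer, of the adversary and of chance. This is the difficulty we address.

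**Contributions.** Our main result, Theorem 2, concerns Markov decision processes, nondeterministic Büchi specifications and a finite lag bound.

- **Mean costs.** The optimal threshold at any confidence and the optimal expected cost can be approximated to any precision in doubly exponential time. Near-optimal finite-memory strategies can be constructed.
- **Other costs.** The same holds for discounted sums with a fixed discount factor. For supremum and limit superior the optima are computed exactly.
- **Limits.** Approximation cannot be replaced by exact comparison for mean costs, and the lag bound cannot be dropped (Theorem 5).

The technical core is Theorem 3, a convergence rate for stochastic max-plus games that needs no ergodicity or positivity assumption. The longer proofs are in the Appendix.

**Related Work.** Deterministic mean-payoff and discounted games are now known to be solvable in polynomial time, following work of OpenAI; see [8] and [15, Theorem 2]. This speeds up the product games of [10], but does not affect the two limits above. Benedikt, Puppis and Riveros [3] compute per-letter repair costs for edit distance on finite words.

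Charging the cheapest run leads to nondeterministic mean-payoff automata, whose exact threshold problems are undecidable by Degorre et al. [12]. The closest approximation results have a single source of choice. Colcombet and Daviaud [7], and Daviaud, Guillon and Merlet [11], treat one player choosing a finite word. Michaliszyn and Otop [16] treat words generated by a Markov chain. For two-player matrix products, Akian, Gaubert, Marchesini and Morris [2] prove approximability under a strict positivity condition. We know of no approximation result for such automata in which two players and chance act together.

Several ingredients are borrowed. The recursion on priorities follows Zielonka [18] and Chatterjee, Doyen, Gimbert and Oualhadj [6]. The passage from almost-sure winning to values follows [13, 14]. Lemma 4 adapts the sub-eigenvector method used in [1]. Our maximum principle uses doubling of variables [9] and Blackwell's steering argument [4], within an induction on the rank of a map.

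## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$, view vectors as functions on $[d]$, and write $\|\cdot\|$ for the maximum norm. We set $\inf\emptyset=\infty$.

**Probabilistic Kripke Structures.** Such a structure $K$ has finitely many states, labelled by letters of $\Sigma$. Each state has a nonempty finite set of rational distributions over successors, and there is such a set of initial distributions. An ordinary Kripke structure is the case where all distributions are point masses.

**Omega-Regular Specifications.** Specifications are nondeterministic Büchi automata (NBAs). An NBA with $n$ states can be converted to a deterministic parity automaton with $2^{O(n\log n)}$ states [17]. A parity condition holds if the largest priority seen infinitely often is even.

**Cost Aggregation Semantics.** A sequence $c_0c_1\ldots$ is aggregated by one of
$$\mathsf{DSum}=\sum_i\lambda^ic_i,\qquad \mathsf{Mean}=\limsup_n\frac1n\sum_{i<n}c_i,\qquad \mathsf{Sup}=\sup_ic_i,\qquad \mathsf{LimSup}=\limsup_ic_i .$$
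The rational number $\lambda\in[0,1)$ is fixed.

**Stochastic Games.** An *arena* is a finite directed multigraph without dead ends, whose vertices belong to Min, Max or chance. Edges leaving chance vertices have positive rational probabilities. The least of them is $p_{\min}$, with $p_{\min}=1$ if there are none. Strategies are pure and may depend on the history. We write $\sigma$ for Min's strategies and $\chi$ for Max's.

A *subarena* is induced by a set of vertices that has no dead ends and that chance cannot leave. A player's *attractor* of a set $Z$ consists of the vertices from which that player can force a visit to $Z$ with positive probability. A positional strategy does so within $|V|$ steps with probability at least $p_{\min}^{|V|}$. The complement of the attractor is a subarena which that player cannot leave.

**Theorem 1 ([14]).** *Let one player's objective be a prefix-independent Borel set of plays, and the other's its complement. If either player fails to win almost surely from every vertex, then the opponent wins almost surely from some vertex.*

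## 3 Problem Definition

**Definition 1 ([10]).** A *repair machine* (RM) $T$ is a Büchi automaton over $\Sigma$, equipped with an aggregator, whose transitions also carry an output word in $\Gamma^*$ and a cost in $\mathbb N$. We let $W\ge1$ bound the costs.

Two runs on the same input have *lag at most $D$* if, after every number of steps, the lengths of their outputs differ by at most $D$.

The repair game for $K$, $T$ and an NBA $B$ over $\Gamma$ is played in rounds. Max chooses an available distribution of $K$, chance draws a state, and Min extends her run $\rho$ of $T$ by a transition reading that state's label. The *cost* of a play is $\infty$ unless $\rho$ is infinite and accepting and $B$ accepts its output. In that case the cost is the infimum of the aggregated costs of the accepting runs that have the same input and output as $\rho$ and lag at most $D$ from it.

**Definition 2 (Repair Synthesis).** Given $K,T,B,D$ and a rational confidence $\theta\in(0,1]$, find
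$$\tau^*=\inf\{\tau<\infty:\exists\sigma\,\forall\chi\ \ \Pr\nolimits^{\sigma,\chi}[\mathrm{cost}\le\tau]\ge\theta\}
\qquad\text{and}\qquad
e^*=\inf_\sigma\sup_\chi\mathbb E^{\sigma,\chi}[\mathrm{cost}],$$
together with strategies that achieve or approach them.

For an ordinary Kripke structure and $D=\infty$, the number $\tau^*$ is the optimal threshold defined in [10], with runs understood to be accepting. If $T$ is letter-to-letter, all values of $D$ give the same cost. Charging the played run is also a special case: let each transition output its own name before its word, let $B$ skip these names, and take $D=0$.

## 4 Repair Synthesis

**Theorem 2 (Main theorem).** *Let $D$ be finite, let $\varepsilon\in(0,1)$ be rational, and let $x^*$ be $\tau^*$ or $e^*$. One can decide whether $x^*$ is finite. If it is, one can compute a rational $x$, and a finite-memory strategy guaranteeing $x$, such that:*

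1. *$x^*\le x\le x^*+\varepsilon W$ for $\mathsf{Mean}$-RMs and $\mathsf{DSum}$-RMs;*
2. *$x=x^*$ for $\mathsf{Sup}$-RMs and $\mathsf{LimSup}$-RMs.*

*The number $x$ is found in time doubly exponential in a polynomial of the input length, $(|\Gamma|+1)^D$ and $1/\varepsilon$.*

We first express the cost by a weighted Büchi automaton $A$ that reads the transitions played by Min. It guesses a second run $\rho'$ of $T$ and a run of $B$. It stores the word of length at most $D$ by which one output is ahead of the other, and it takes its weights from $\rho'$. A cyclic counter checks that $\rho$ and $\rho'$ are accepting and that $B$ enters accepting states infinitely often. A blocked Min plays a dummy letter that $A$ cannot read.

The cost of a play is then the infimum of the aggregated weights of the accepting runs of $A$. The size of $A$ is polynomial in $|T|$, $|B|$ and $(|\Gamma|+1)^D$. We divide all weights by $2W$, so that they lie in $[0,1/2]$.

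### 4.1 Solving Stochastic Max-Plus Games

In a *max-plus arena* with $m$ registers, each edge $e$ carries a set of *arcs* $(j,w,i)$ with $i,j\in[m]$ and rational $w\in[-1,1]$. Every $i$ has an incoming arc. The edge acts on $\mathbb R^m$ by
$$F_e(x)(i)=\max\{x(j)+w:(j,w,i)\text{ is an arc of }e\}.$$
We require $\max F_e(x)\ge\max x$ for all $x$.

For a finite path $\pi$, let $F_\pi$ apply these maps in order, and define the *peak* $\mathrm{pk}(\pi)=\max F_\pi(0)$. The maps are monotone and commute with adding constants. Hence they are 1-Lipschitz, and
$$0\le \mathrm{pk}(\pi)\le|\pi|,\qquad \mathrm{pk}(\pi\pi')\le\mathrm{pk}(\pi)+\mathrm{pk}(\pi').$$
The *growth* of a play is $\limsup_t\mathrm{pk}(\pi_{\le t})/t$. It is prefix-independent by the Lipschitz property.

Let $\Phi u(v,x)$ be the minimum, maximum or expectation, according to the owner of $v$, of $u(v',F_e(x))$ over the edges $e:v\to v'$. Put $U_0(v,x)=\max x$ and $U_{n+1}=\Phi U_n$. Then $U_n(v,0)$ is the value of the $n$-step game whose payoff is the expected peak.

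**Theorem 3.** *From $|V|$, $m$, $p_{\min}$ and $\varepsilon\in(0,1)$ one can compute $N_0(\varepsilon)$, with*
$$\log N_0(\varepsilon)\le|V|^2\log(2/p_{\min})\,(2/\varepsilon)^{O(m^2)},$$
*such that $|U_N(v,0)/N-U_n(v,0)/n|\le\varepsilon$ for all $v$ and all $n\ge N\ge N_0(\varepsilon)$.*

*Proof (Sketch).* We compare the two value functions after rescaling one of them by $n/N$. A maximum principle moves the point of comparison forward in time while losing little of their difference. At the horizon the difference is negligible. The full proof is in Appendices A.1 and A.2.

Now equip the arena with parity conditions $\Omega_1,\dots,\Omega_k$, each implying the next on every infinite path, and with payoffs $h_1\le\dots\le h_k\le h_\infty$ in $\mathbb Q_{\ge0}\cup\{\infty\}$. Define $\varphi_\gamma(\pi)=h_j$ if $\pi$ has growth at most $\gamma$ and $j$ is least such that $\Omega_j$ holds. In all other cases put $\varphi_\gamma(\pi)=h_\infty$.

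**Theorem 4.** *Given such a game, an initial vertex, and rationals $\beta$ and $\gamma\in(0,1)$, an algorithm does one of the following:*

- *it succeeds, and constructs a finite-memory strategy with $\sup_\chi\mathbb E[\varphi_\gamma]\le\beta$;*
- *it fails, and then $\inf_\sigma\sup_\chi\mathbb E[\varphi_0]>\beta$.*

*The outcome is determined in time exponential in a polynomial of the input length and $\log N_0(\gamma/4)$.*

*Proof (Sketch).* The problem reduces to almost-sure winning inside the classes of vertices with equal value. A recursion on priorities reduces that question to bounding the growth in subarenas. By Theorem 3, one finite horizon suffices for this test. The full proof is in Appendix A.3.

If all the maps $F_e$ are the identity, then $\varphi_\gamma=\varphi_0$. In this case the proof also yields the exact rational value and an optimal finite-memory strategy.

### 4.2 Optimal Threshold for DSum-RMs

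Let $\eta=1/\lceil4/\varepsilon\rceil$, and choose the least $k\ge1$ with $\lambda^k/(1-\lambda)\le\eta$. Round each of the first $k$ discounted weights of a run of $A$ up to a multiple of $\eta/k$, and add them. The *level* of a play is the least such sum over accepting runs. It is finite exactly when the cost is, and then differs from the cost by at most $\eta$.

For each $\tau$, the condition "level at most $\tau$" is recognized by a polynomial-size NBA. Determinize these automata, take the reachable part of their product with the repair game, and apply Theorem 4 with identity maps. For $e^*$, the payoff is the level. For $\tau^*$, try each level $\tau$, with payoff 0 if the level is at most $\tau$, payoff 1 otherwise, and $\beta=1-\theta$.

This gives the exact optimum for the level. Adding $\eta$ gives a guaranteed cost within $2\eta$ of $x^*$, which is within $\varepsilon W$ in the original units.

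### 4.3 Optimal Threshold for Mean-RMs

Let $\eta=1/\lceil14/\varepsilon\rceil$, and call the elements of $\Theta=\{0,\eta,\dots,1\}$ *levels*. We let Min record, during the play, the runs of $A$ that she may later want to be charged for.

For each level $\tau$ there is a register for every *node* $(q,p,j,b)$, where $q,p$ are states of $A$, $j\in\Theta$ and $b\in\{0,1\}$. Whenever Min plays a transition of $T$, she also draws any set of arcs between nodes of equal level. Each arc is labelled by a transition of $A$ that reads her move and joins the first components of the two nodes. If this transition has weight $w$, the arc has weight $w-\tau$.

Two further registers are updated on Min's moves. The *floor* has a single incoming arc, a loop of weight $-1$, and sends an arc of weight $-1$ to every node. The *top* receives an arc of weight 0 from every register, including itself. Moves of Max and chance act as the identity. This defines a max-plus arena.

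A level $\tau$ is *met* if some accepting run of $A$ eventually follows a path of drawn arcs of level $\tau$.

**Lemma 1.** *(a) If a play meets level $\tau$ and has growth at most $\eta$, then its cost is at most $\tau+3\eta$. (b) Min has a rule for drawing arcs under which every play has growth 0 and meets every level greater than its cost plus $2\eta$.*

The proof is in Appendix A.4.

The condition "some level at most $\tau$ is met" has a polynomial-size NBA. Determinize these automata and take the reachable product with the arena. Then apply Theorem 4 with $\gamma=\eta$, as follows.

*Thresholds.* For each $\tau\in\Theta$, assign payoff 0 to the levels at most $\tau$ and payoff 1 to everything else, and let $\beta=1-\theta$. By Lemma 1(a), success gives a strategy with cost at most $\tau+3\eta$ with probability at least $\theta$. By Lemma 1(b), the algorithm succeeds whenever $\tau>\tau^*+2\eta$. A finite $\tau^*$ is at most $1/2$, so some level succeeds exactly when $\tau^*$ is finite. The least such level $\tau$ satisfies
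$$\tau^*\le\tau+3\eta\le\tau^*+6\eta.$$

*Expectations.* Assign payoff $\tau$ to level $\tau$, put $h_\infty=\infty$, and try each $\beta\in\Theta$. Success gives expected cost at most $\beta+3\eta$, and the algorithm succeeds whenever $\beta\ge e^*+3\eta$. So some $\beta$ succeeds exactly when $e^*$ is finite, and the least one satisfies
$$e^*\le\beta+3\eta\le e^*+7\eta.$$

In the original units the error is at most $14\eta W\le\varepsilon W$. The number of registers is polynomial, while the arena and $\log N_0$ are singly exponential. This gives the time bound.

### 4.4 Optimal Thresholds for Sup-RMs and LimSup-RMs

A finite cost is now one of the weights of $A$. The cost is at most $\tau$ exactly when some accepting run uses only weights at most $\tau$, either throughout or from some point on. Both conditions have polynomial-size NBAs. The procedure of Section 4.2, with the cost itself as the level, is therefore exact. This completes the proof of Theorem 2. ∎

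## 5 Limits of Repair Synthesis

**Theorem 5.** *The following hold already for ordinary Kripke structures.*

1. *For letter-to-letter $\mathsf{Mean}$-RMs, it is undecidable whether $\tau^*\le1$.*
2. *For $D=\infty$, $W=1$ and each aggregator, no algorithm distinguishes $\tau^*=0$ from $\tau^*\ge1$.*
3. *For one-state letter-to-letter RMs and each aggregator, distinguishing $\tau^*=0$ from $\tau^*=\infty$ is EXPTIME-hard.*

The reductions, given in Appendix B, use standard gadgets. They show that the exact algorithms and complexity bounds for the product game of [10] cannot carry over unchanged to Definition 2.

## 6 Conclusion

Under bounded lag, Markov decision processes can be repaired near-optimally with finite memory for all four cost semantics, even though each rewriting is charged for its cheapest run. We leave open the gap between EXPTIME-hardness and our doubly exponential upper bound. It would also be useful to identify classes of machines for which no lag bound is needed, and to treat systems whose probabilities are unknown.

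## A Proofs from Section 4

### A.1 A Maximum Principle

Fix a finite set $V$, a dimension $d$, and $p\in(0,1]$ with $1/p$ an integer. Coordinate 1 serves as a clock. A *move* is a triple $(v',f,c)$, where $v'\in V$, the map $f:[d]\to[d]$ fixes 1, and $c\in[-1,1]^d$ has $c(1)=1$.

A *system* consists of two functions $a,b:V\times\mathbb R^d\to\mathbb R$, both 1-Lipschitz in the vector argument, and a distribution on moves for every *base* $o=(v,x,y)\in V\times\mathbb R^d\times\mathbb R^d$. Each move in the support has probability at least $p$, and
$$\mathbb E\,a(v',x\circ f+c)\ge a(v,x),\qquad \mathbb E\,b(v',y\circ f+c)\ge b(v,y).\tag{1}$$

**States and offsets.** A *state* is a pair $s=(v',f)$ with $f(1)=1$. Its *rank* is the size of the image of $f$. There are at most $R=|V|d^d$ states. Relative to a base $o=(v,x,y)$, put
$$o[s,\xi,\zeta]=(v',\ x\circ f+\xi,\ y\circ f+\zeta),$$
$$a_s(\xi)=a(v',x\circ f+\xi)-a(v,x),\qquad b_s(\zeta)=b(v',y\circ f+\zeta)-b(v,y).$$
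Let $(s',\xi',\zeta')$, with $s'=(v'',f')$, be taken relative to $o[s,\xi,\zeta]$. *Appending* it to $(s,\xi,\zeta)$ gives $(ss',\ \xi\circ f'+\xi',\ \zeta\circ f'+\zeta')$, where $ss'=(v'',f\circ f')$. The rank of $ss'$ is at most that of either factor.

For a *ratio* $\mu\ge1$, define
$$\Delta_\mu(s,\xi)=a_s(\xi)+b_s(\mu\xi)/\mu .$$
This is 2-Lipschitz in $\xi$, and additive when triples of the form $(s,\xi,\mu\xi)$ are appended. Let $\mathcal K=\{\xi:\|\xi\|=\xi(1)\}$. This is a closed convex cone. If $\xi,\xi'\in\mathcal K$, then $\xi\circ f+\xi'$ lies in $\mathcal K$ and has norm $\|\xi\|+\|\xi'\|$.

**Reachable states.** Let $\mathrm{Reach}_\kappa(o,\Lambda)$ be the least set of states that contains $(v,\mathrm{id})$ and has the following closure property. If it contains $s$, and $(v'',f',c)$ is in the support at some $o[s,\xi,\zeta]$ with $\|\xi\|,\|\zeta\|/\kappa\le\Lambda$, then it contains $s(v'',f')$.

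This set grows with $\kappa$ and $\Lambda$. Induction on the definition gives:

**(R)** If $s\in\mathrm{Reach}_\kappa(o,\Lambda)$, $s'\in\mathrm{Reach}_\kappa(o[s,\xi,\zeta],\Lambda')$ and $\|\xi\|,\|\zeta\|/\kappa\le\Lambda-\Lambda'$, then $ss'\in\mathrm{Reach}_\kappa(o,\Lambda)$.

An *$(\eta,L)$-advance* at $o$ for ratio $\kappa$ is a pair $(s,\xi)$ with
$$s\in\mathrm{Reach}_\kappa(o,L),\qquad \xi\in\mathcal K,\qquad 1\le\|\xi\|\le L,\qquad \Delta_\kappa(s,\xi)\ge-\eta\|\xi\|.$$

**Lemma 2.** *Let $1/\eta\ge2$ be an integer. One can compute $L$ with $\log L\le|V|^2\log(2/p)(2/\eta)^{O(d^2)}$ such that, in every system, every base has an $(\eta,L)$-advance for every ratio $\kappa\ge1$.*

We first show that chance cannot cause a large loss unless it also offers a gain. Put $C=(4/p)^R$.

**Lemma 3.** *Let $\Lambda\ge1$. If $o$ has no $(0,\Lambda)$-advance for ratio $\kappa$, then $\Delta_\kappa(s,0)\ge-C\Lambda$ for all $s\in\mathrm{Reach}_\kappa(o,\Lambda)$.*

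*Proof.* On this set, $\phi(s)=2-\Delta_\kappa(s,0)$ is nonnegative, since otherwise $(s,(1,0,\dots,0))$ would be an advance. Consider a distribution used in the closure property at $s$. By (1) and the Lipschitz bounds, the resulting states $s'$ satisfy $\mathbb E\phi(s')\le\phi(s)+4\Lambda+2$. Each of them therefore has $\phi(s')\le(\phi(s)+6\Lambda)/p$.

The initial state has $\phi=2$, so $\phi\le2\Lambda(4/p)^k$ after $k$ applications of the closure property. Every state of the set is obtained with $k<R$. ∎

*Proof of Lemma 2.* Let $P(r,\eta,L)$ be the following statement: for every base $o$ and ratio $\kappa$, there is an $(\eta,L)$-advance, or $\mathrm{Reach}_\kappa(o,L)$ contains a state of rank less than $r$.

The statement $P(d+1,\eta,1)$ is trivial, and the lemma is the case $r=1$. Assume $P(r+1,\eta,L)$, with $r\ge1$ and $L$ an integer. We prove $P(r,22\eta,L')$, using the integers
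$$M=Rd(3/\eta)^{d+1},\qquad J=M(1+d/\eta),\qquad H=2^{J+1},\qquad G=2HC/\eta,$$
$$L_2=LG^R,\qquad Y=dL_2/\eta,\qquad L'=2dY/\eta .$$

**Step 1: raising the ratio.** *For every $o$, $\kappa$ and integer $\ell\ge CL/\eta$, there are $\mu\in[1,\kappa]$, $s=(v',f)\in\mathrm{Reach}_\kappa(o,H\ell)$ and $\xi\in\mathcal K$ such that*
$$\ell\le\|\xi\|\le H\ell,\qquad \Delta_\mu(s,\xi)\ge-8\eta\|\xi\|,$$
*and one of the following holds:*

- *(a) $\mu=\kappa$;*
- *(b) $|b_s(\mu\xi)|/\mu>d\|\xi\|$;*
- *(c) $f=f_1\circ f_2$ and $\xi=\xi_1\circ f_2$, where $f_2$ has rank at most $r$.*

Suppose not. For $0\le j\le J$ put $\ell_j=2^j\ell$. Call $(s,\xi)$ a *$(j,\mu,t)$-point* if $s\in\mathrm{Reach}_\kappa(o,H\ell)$, $\xi\in\mathcal K$, $\|\xi\|=\ell_j$ and $\Delta_\mu(s,\xi)\ge-t\eta\ell_j$. We first prove:

**(E)** If $j<J$, $1\le\mu\le\kappa$ and a $(j,\mu,6)$-point exists, then a $(j+1,\mu,4)$-point exists.

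Append $(\eta,L)$-advances for ratio $\mu$ while the norm is below $\ell_{j+1}$. By (R), the state stays in $\mathrm{Reach}_\kappa(o,H\ell)$.

Suppose that at some stage no advance exists. Then $P(r+1,\eta,L)$ supplies a state of rank at most $r$. By Lemma 3, appending it with zero offsets loses at most $CL\le\eta\ell_j$. The result has $\Delta_\mu\ge-(6+1+1)\eta\ell_j$ and satisfies (c), contrary to our supposition.

So the norm reaches $[\ell_{j+1},\ell_{j+1}+L]$. Scaling the offset down to norm $\ell_{j+1}$ loses at most $2L$. The total loss is at most
$$6\eta\ell_j+\eta(\ell_j+L)+2L\le8\eta\ell_j=4\eta\ell_{j+1}.$$
This proves (E).

By (1), at every base some move does not decrease $a+b$. Hence $(j,1,0)$-points exist. By compactness there is a largest $\mu_j\in[1,\kappa]$ admitting a $(j,\mu_j,4)$-point $(s_j,\xi_j)$. Put $\beta_j=b_{s_j}(\mu_j\xi_j)/\mu_j$. Since (a) and (b) fail, we have $\mu_j<\kappa$ and $|\beta_j|\le d\ell_j$.

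For $\mu_j\le\mu\le(1+\eta/d)\mu_j$,
$$\big|b_{s_j}(\mu\xi_j)/\mu-\beta_j\big|\le(1-\mu_j/\mu)(\ell_j+|\beta_j|)\le2\eta\ell_j .$$
Thus $(s_j,\xi_j)$ is a $(j,\mu,6)$-point. From (E) and $\mu_{j+1}<\kappa$ we obtain
$$\mu_{j+1}\ge(1+\eta/d)\mu_j\qquad(j<J).\tag{2}$$

Colour $j$ by $s_j$ and by the integer parts of the entries of $(\xi_j,\beta_j)/(\eta\ell_j)$. There are at most $M$ colours, so some $i<j\le M$ have the same colour. For $\mu=2^{j-i}\mu_j$ we have $\|\mu\xi_i-\mu_j\xi_j\|\le\mu\eta\ell_i$, and therefore
$$b_{s_i}(\mu\xi_i)/\mu\ \ge\ 2^{i-j}\beta_j-\eta\ell_i\ \ge\ \beta_i-2\eta\ell_i .$$
So $(s_i,\xi_i)$ is an $(i,\mu,6)$-point. If $\mu\le\kappa$, then (E) gives $\mu_{i+1}\ge\mu>\mu_j$, contradicting (2). Hence $\mu_M\ge\mu_j>2^{-M}\kappa$. But then (2) gives $\mu_J\ge2^M\mu_M>\kappa$, a contradiction. This proves Step 1.

**Step 2: progress in one direction.** A *bundle* of $s=(v',f)$ is a set $I$ of $r$ indices on which $f$ is injective. For $g\in[-1,1]^d$, put
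$$\langle g,\xi\rangle_{s,I}=\sum_{i\in I}g(f(i))\,\xi(i).$$
If $I$ is a bundle of $ss'$, where $s'=(v'',f')$, then $I$ is a bundle of $s'$ and $f'(I)$ is a bundle of $s$.

*Suppose that all states of $\mathrm{Reach}_\kappa(o,L_2)$ have rank at least $r$. For every $g$ there are a state $s$ in this set and $\xi,\zeta\in\mathcal K$, whose size $t=\|\xi\|+\|\zeta\|/\kappa$ lies in $[1,2L_2]$, such that every bundle $I$ of $s$ satisfies*
$$a_s(\xi)+b_s(\zeta)/\kappa-\langle g,\xi-\zeta/\kappa\rangle_{s,I}\ \ge\ -9\eta t.\tag{3}$$

A $(0,L_2)$-advance gives (3) with $\zeta=\kappa\xi$, so assume there is none. Among the $R+1$ nested nonempty sets $\mathrm{Reach}_\kappa(o,LG^k)$, $0\le k\le R$, two consecutive ones coincide. Call this set $S$ and the two radii $\Lambda$ and $G\Lambda$. Put $\ell=C\Lambda/\eta$, so that $G\Lambda=2H\ell\le L_2$. By Lemma 3, $\Delta_\kappa(s,0)\ge-\eta\ell$ on $S$.

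Choose $(s,\zeta)$ maximizing
$$b_s(\zeta)+\min_I\langle g,\zeta\rangle_{s,I}$$
over $s\in S$ and $\zeta\in\mathcal K$ with $\|\zeta\|\le2\kappa H\ell$. Comparison with $(s,0)$ shows that, for every bundle $I$ of $s$,
$$a_s(0)+b_s(\zeta)/\kappa+\langle g,\zeta/\kappa\rangle_{s,I}\ \ge\ \Delta_\kappa(s,0)\ \ge\ -\eta\ell.\tag{4}$$
If $\|\zeta\|\ge\kappa\ell$, then $(s,0,\zeta)$ satisfies (3).

Otherwise apply Step 1 at $o[s,0,\zeta]$, obtaining $\mu$, $s'=(v'',f')$ and $\xi$. Let $\alpha$ and $\beta$ be the resulting increments of $a$ and $b/\mu$, so that $\alpha+\beta\ge-8\eta\|\xi\|$. Put $\zeta'=\zeta\circ f'+\mu\xi$. By (R) we have $ss'\in S$, and also $\|\zeta'\|\le2\kappa H\ell$.

For a bundle $I$ of $ss'$, put $u_I=\langle g,\xi\rangle_{ss',I}$. Then $|u_I|\le d\|\xi\|$ and
$$b_{ss'}(\zeta')+\langle g,\zeta'\rangle_{ss',I}=b_s(\zeta)+\langle g,\zeta\rangle_{s,f'(I)}+\mu(\beta+u_I).$$
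By maximality of $(s,\zeta)$, some bundle has $\beta+u_I\le0$.

In case (b), all the numbers $\beta+u_I$ have the same sign. In case (c), $f_2$ maps every bundle bijectively onto the image of $f_2$, so $u_I$ does not depend on $I$. Together with case (a), this shows that $(1-\mu/\kappa)(\beta+u_I)\le0$ for every $I$.

The left side of (3) for $(ss',\xi,\zeta')$ and $I$ equals the left side of (4) for $f'(I)$, plus
$$(\alpha+\beta)-(1-\mu/\kappa)(\beta+u_I).$$
It is therefore at least $-\eta\ell-8\eta\|\xi\|\ge-9\eta\|\xi\|$. The size lies between $\ell$ and $3H\ell\le2L_2$. This proves Step 2.

**Step 3: steering.** Suppose that all states of $\mathrm{Reach}_\kappa(o,L')$ have rank at least $r$. We construct an advance.

Let $\psi(u)=\sqrt{u^2+Y^2}$, so that $|\psi'|\le1$ and $0\le\psi''\le1/Y$. For a triple $(s,\xi,\zeta)$, put $z=\xi-\zeta/\kappa$ and
$$\Psi=a_s(\xi)+b_s(\zeta)/\kappa-\max_I\sum_{i\in I}\psi(z(i)),$$
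where $I$ ranges over the bundles of $s$.

Start from $((v,\mathrm{id}),0,0)$, where $\Psi=-rY$. While the size is below $dY/\eta$, append the triple given by Step 2 at the current base, with $g(i)=\psi'(z(i))$. By (R), the hypothesis of Step 2 holds there, and the state stays in $\mathrm{Reach}_\kappa(o,L')$.

Let an appended triple $(s',\xi',\zeta')$ have map $f'$ and size $t$, and put $w=\xi'-\zeta'/\kappa$. For every bundle $I$ of $ss'$, Taylor's formula gives
$$\sum_{i\in I}\psi\big(z(f'(i))+w(i)\big)\le\sum_{i\in f'(I)}\psi(z(i))+\langle g,w\rangle_{s',I}+\frac{dt^2}{2Y}.$$
The last term is at most $\eta t$. By (3), $\Psi$ decreases by at most $10\eta t$.

Sizes add, so the process stops at a size $t^*\in[dY/\eta,\ dY/\eta+2L_2]$ with $\Psi\ge-11\eta t^*$. The midpoint $\bar\xi=(\xi+\zeta/\kappa)/2$ lies in $\mathcal K$ and has norm $t^*/2$. Since $s$ has rank at least $r$, every index belongs to a bundle. Hence
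$$\Delta_\kappa(s,\bar\xi)\ \ge\ a_s(\xi)+b_s(\zeta)/\kappa-\|z\|\ \ge\ \Psi\ \ge\ -22\eta\|\bar\xi\|.$$
This proves $P(r,22\eta,L')$.

To obtain the lemma, start from $P(d+1,\eta/22^d,1)$ and apply this implication $d$ times. Each application adds $O(R\log G)$ to $\log L$, and $\log G=O(J+R\log(4/p))$. The stated bound follows. ∎

### A.2 Proof of Theorem 3

The operator $\Phi$ is monotone and commutes with adding constants, and $U_0\le U_1\le U_0+1$. Extend $U_s$ to real $s\ge0$ by setting $U_s=(1-s)U_0+sU_1$ on $[0,1]$ and $U_{s+1}=\Phi U_s$. For $s\ge0$ put $U_s^+=U_s^-=U_s$. For $s<0$ put $U_s^+=U_0$ and $U_s^-=U_0+s$.

These functions are monotone in $x$, and 1-Lipschitz in each of $x$ and $s$. For all real $s$,
$$\Phi U^+_{s-1}\ge U^+_s,\qquad \Phi U^-_{s-1}\le U^-_s.\tag{5}$$
For $s\ge1$ these are equalities. For $s<1$ they follow from $U_0\le U_1\le U_0+1$.

Take $d=m+1$, $p=1/\lceil1/p_{\min}\rceil$ and $\kappa=n/N$, and define
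$$a(v,(t,x))=\tfrac12U^+_{N-t}(v,x),\qquad b(v,(t,y))=-\tfrac12U^-_{n-t}(v,y).$$
These functions form a system, with the distributions chosen as follows. At a Max vertex, use the edge that is optimal for $U^+$ in (5). At a Min vertex, use the edge that is optimal for $U^-$. At a chance vertex, use the given distribution.

For each edge $e$ used, select arcs attaining the maxima at the argument $x$ of $U^+$. This gives $f$ and $c$ with $x\circ f+c=F_e(x)$ and $y\circ f+c\le F_e(y)$. Extend them so that the clock advances by 1. Then (1) follows from (5) and monotonicity.

Let $\eta=1/\lceil5/\varepsilon\rceil$, take $L$ from Lemma 2, and put $N_0=L/\eta$. Starting from $(v,0,0)$, append advances for ratio $\kappa$ until the clock $t$ lies in $[N,N+L]$. Initially,
$$2(a+b/\kappa)=U_N(v,0)-U_n(v,0)/\kappa.$$
At the end the two vector arguments are $(t,x)$ and $(\kappa t,\kappa x)$, so
$$2(a+b/\kappa)=\max x-(\kappa\max x+n-\kappa t)/\kappa=t-N\le L .$$
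This quantity has decreased by at most $2\eta(N+L)$. Therefore
$$\frac{U_N(v,0)}N-\frac{U_n(v,0)}n\le\frac{L+2\eta(N+L)}N\le5\eta\le\varepsilon .$$
The same argument with $a=-\frac12U^-_{N-t}$ and $b=\frac12U^+_{n-t}$ bounds the opposite difference. ∎

### A.3 Proof of Theorem 4

**Lemma 4.** *If $\max_vU_n(v,0)-\delta n\to\infty$ for some $\delta>0$, then from some vertex Max can ensure expected growth at least $\delta$.*

*Proof.* Put $u_n=\max_{k\le n}(U_k-k\delta)$ and $m_n=\max_vu_n(v,0)$, so that $m_n\to\infty$. Monotonicity gives
$$\max(\Phi u_n-\delta,\ U_0)\ge u_n,\qquad u_n(v,x)-m_n\le\max x .$$
The functions $u_n-m_n$ are 1-Lipschitz in $x$. A subsequence therefore converges pointwise to a function $u$ with values in $[-\infty,\infty)$, and $u(v^*,0)=0$ for some $v^*$. In the limit, $\Phi u\ge u+\delta$ and $u(v,x)\le\max x$.

From $(v^*,0)$, let Max always choose an edge attaining $\Phi u$. After $t$ steps, $\mathbb E[\mathrm{pk}]\ge\mathbb E[u]\ge\delta t$. Since $\mathrm{pk}/t\le1$, the reverse Fatou lemma gives the claim. ∎

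**Almost-sure winning.** Consider a max-plus arena with one parity condition, and let $N=N_0(\gamma/4)$. This horizon also serves for all its subarenas. Call a subarena $X$ *cheap* if $U_N(v,0)\le\gamma N/2$ for all $v\in X$, with $U_N$ computed inside $X$.

We define *certified* subarenas by induction on size. The empty subarena is certified. A nonempty subarena $X$ is certified if it is cheap and has a nonempty subset $Z$ with two properties. First, the complement $X'$ of Min's attractor of $Z$ in $X$ is certified. Second, one of the following holds:

- (i) $Z$ is the set of vertices with the largest priority in $X$, and this priority is even;
- (ii) $Z\subsetneq X$ is a certified subarena that Max cannot leave within $X$.

**Lemma 5.** *If Min ensures parity and growth 0 almost surely from every vertex of $X$, then $X$ is certified. If $X$ is certified, one can construct a finite-memory strategy that ensures parity and growth at most $\gamma$ almost surely from every vertex of $X$.*

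*Proof.* Both parts are by induction on $|X|$.

*First part.* If $X$ were not cheap, Theorem 3 would give a vertex with $U_n(v,0)\ge\gamma n/4$ for all $n\ge N$. Lemma 4 with $\delta=\gamma/8$ would then contradict the hypothesis. For every nonempty $Z$, Min cannot leave $X'$. So she wins almost surely there, and $X'$ is certified. If the largest priority is even, (i) applies.

Otherwise, let $X''$ be the complement of Max's attractor of that priority. Let $Z$ be the set of vertices from which Min wins almost surely inside $X''$. By prefix-independence, $Z$ is a subarena that Max cannot leave, and Min wins almost surely inside it. So (ii) applies unless $Z$ is empty.

If $Z$ is empty, then by Theorem 1 Max wins almost surely from every vertex of $X''$. Let him restart such a strategy at each entry into $X''$, and use his attractor strategy elsewhere. Almost surely, the play either ends in $X''$ and is won by him, or sees the largest priority infinitely often. This contradicts the hypothesis.

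*Second part.* A *ledger* for a strategy, with rate $\gamma'$ and constant $k$, is a function $\mathrm{led}$ on its histories with the following properties. It starts at 0, changes by at most $k$ per step, is a supermartingale against every strategy of Max, and satisfies
$$\mathrm{pk}(\pi)\le\gamma'|\pi|+k+\mathrm{led}(\pi).$$
By Azuma's inequality, a ledger implies growth at most $\gamma'$ almost surely. For every $\gamma'>\gamma/2$, we construct a finite-memory strategy that ensures parity almost surely and has a ledger of rate $\gamma'$.

A *block* consists of $N$ steps of optimal play for $U_N$, computed from zero registers. For a block starting at $v$, use the process
$$U_{N-|\pi|}(\mathrm{last}(\pi),F_\pi(0))-U_N(v,0).$$
Its first term lies between $\mathrm{pk}(\pi)$ and $N$. Since $X$ is cheap and peaks are subadditive, summing these processes over consecutive blocks gives a ledger of rate $\gamma/2$ and constant $N$.

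Choose $\gamma''\in(\gamma/2,\gamma')$. Take strategies with ledgers of rate $\gamma''$ for $X'$ and, in case (ii), for $Z$. Let $k$ bound their constants, $N$ and $|X|+1$. Min repeats three phases:

1. While the play is in $X'$, she follows a fresh copy of the strategy for $X'$.
2. She follows her attractor strategy until $Z$ is reached, the attractor is left, or $|X|$ steps have passed. In case (ii), if $Z$ is reached, she follows the strategy for $Z$ forever.
3. She plays $n$ blocks, where $n$ is fixed so that $3k/(nN)\le\gamma'-\gamma''$.

Count the edge that leaves $X'$ as part of phase 2, and give that phase the zero ledger. A history of length $t$ has at most $3(t/(nN)+1)$ phases. By subadditivity, the sum of their ledgers is a ledger of rate $\gamma'$ and constant $3k$.

On plays with a last phase, parity holds almost surely by induction. On the other plays, $Z$ is almost surely reached infinitely often. This is impossible in case (ii), and implies parity in case (i). ∎

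**Values.** Let $g:V\to[0,\infty]$, and let $\nu$ be a finite value of $g$. The *class arena* $X_\nu$ is induced by $g^{-1}(\nu)$, with one change. Each chance vertex with an edge leaving the class becomes a sink, with priority 0 and an identity loop.

Call $g$ a *certificate* if it satisfies the following two conditions.

1. At vertices where $g$ is finite, each Min or Max vertex has a successor of equal value, no successor of a Max vertex has larger value, and the expected next value at a chance vertex is at most its own.
2. For every value $\nu<h_\infty$ of $g$, there is $j$ with $h_j\le\nu$ such that $X_\nu$ is certified for $\Omega_j$.

The algorithm succeeds if there is a certificate with $g(v_0)\le\beta$, where $v_0$ is the initial vertex.

*A certificate gives a strategy.* Min keeps to the current class. If its value is below $h_\infty$, she follows the strategy of Lemma 5, restarting it after every change of class and every visit to one of the sinks. Then $g(v_t)$ is a bounded supermartingale with finite range, so almost surely it is eventually equal to a constant $\nu$.

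Each visit to a sink changes the class with probability at least $p_{\min}$. Hence there are almost surely finitely many restarts. Lemma 5 and prefix-independence give $\varphi_\gamma\le\nu$ almost surely. Therefore $\mathbb E[\varphi_\gamma]\le g(v_0)$.

*The value is a certificate.* Let $g(v)=\inf_\sigma\sup_\chi\mathbb E_v[\varphi_0]$. By prefix-independence, $g$ satisfies the one-step optimality equations, which give condition 1.

For a value $\nu<h_\infty$, let $j$ be largest with $h_j\le\nu$. Suppose that $X_\nu$ is not certified for $\Omega_j$. By Lemma 5 and Theorem 1, from some vertex $v$ of $X_\nu$, Max can ensure almost surely that no sink is reached and that $\varphi_0>\nu$.

Choose $\nu'>\nu$ smaller than every value of $g$ or $\varphi_0$ that exceeds $\nu$. In the full arena, let Max follow this strategy until Min leaves the class. She can leave only to a vertex of value greater than $\nu'$, from which he can answer her remaining strategy with expected payoff at least $\nu'$. Thus $g(v)\ge\nu'$, a contradiction. So $g$ is a certificate, and failure of the algorithm implies $g(v_0)>\beta$.

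*Running time.* Cheapness is tested by backward induction. If the arc weights have common denominator $c$, at most $(2Nc+1)^m$ register vectors occur. Certification is decided by dynamic programming over sets of vertices. For each ordered partition of $V$ into classes and each choice of the indices $j$, the remaining conditions on $g$ are strict and non-strict linear inequalities. This gives the stated bound.

With identity maps, the two arguments above show that the value equals the least $g(v_0)$ over all certificates. Linear programming finds it exactly, along with a certificate attaining it. ∎

### A.4 Proof of Lemma 1

(a) Let an accepting run eventually follow drawn arcs of level $\tau$. After $t$ rounds, the register of its current node is at least its total weight minus $\tau t$, up to a constant. A round consists of three edges, so the mean weight of the run is at most $\tau+3\eta$.

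(b) Min treats each level $\tau$ separately. She uses *checkpoints* $t_0=0$ and $t_k=2^k$ for $k\ge1$, and maintains a set of *active* nodes, each with a *balance*. After $t_k$ rounds, the active nodes are all the nodes $(p,p,j,0)$, with balance $-jt_k$.

In each round, a *candidate* is an active node $(q,p,j,b)$ together with a transition $q\to q'$ of $A$ that reads Min's move and whose weight $w$ satisfies
$$y:=\text{balance}+w-\tau\le0 .$$

- If the round does not end at a checkpoint, the candidate's target is $(q',p,j,b')$, where $b'=1$ exactly when $b=1$ or $q'$ is accepting. For each target, Min draws one candidate with least $y$. The targets become the active nodes, with these balances.
- If the round ends at a checkpoint $t$, Min draws all candidates. Each goes to $(q',q',j',0)$, where $j'\in\Theta$ is largest with $y\le-j't$.

After $t$ rounds all balances lie in $[-t,0]$, so the rounding at a checkpoint adds at most $\eta t$. By induction, the register of an active node is at most its balance, and the other nodes hold $-t$. The peak is therefore always 0.

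Suppose that the cost is less than $\tau-2\eta$. Then there are an accepting run $\rho$ of $A$ and an index $k\ge1$ such that $y_t\le-2\eta t$ for all $t\ge t_k$. Here $y_t$ is the weight of the first $t$ transitions of $\rho$ minus $\tau t$. Let $p_i$ be the state of $\rho$ at time $t_i$. We find a drawn path through nodes $(p_i,p_i,j_i,0)$, for $i\ge k$, such that
$$-j_it_i\le y_{t_i}+2\eta t_i .$$

For $i=k$, obtain $j_k$ by rounding $y_{t_k}$ up to a multiple of $\eta t_k$. Given $j_i$, note that $y_t+2\eta t_i\le0$ for $t_i\le t\le t_{i+1}$. Consider the node recording the current state of $\rho$, the origin $(p_i,j_i)$, and whether $\rho$ has entered an accepting state since $t_i$. By induction on $t<t_{i+1}$, this node is active with balance at most $y_t+2\eta t_i$.

The last transition of $\rho$ before $t_{i+1}$ is therefore drawn. It leads to a node of balance at most
$$y_{t_{i+1}}+2\eta t_i+\eta t_{i+1}=y_{t_{i+1}}+2\eta t_{i+1}.$$
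The drawn segment starts at $(p_i,p_i,j_i,0)$, and enters an accepting state whenever the corresponding segment of $\rho$ does. The prefix of $\rho$ up to $t_k$, followed by these segments, shows that $\tau$ is met. ∎

## B Proofs from Section 5

**Theorem 5(1).** We adapt the counter-checking gadgets of [12]. Take a deterministic counter machine whose counters are $o(t)$ after $t$ steps. Halting remains undecidable, because a machine can be slowed down by moving each counter to a spare one and back before every instruction.

The structure $K$ generates the paths of the control graph as words over $\mathrm{inc}_i$, $\mathrm{dec}_i$ and $\mathrm{zero}_i$, without checking the tests. After the halting instruction it emits $\#$ and restarts. The machine $T$ copies its input, and $B$ accepts everything.

The states of $T$ are *idle*, which is accepting, and $(i,+)$ and $(i,-)$ for each counter $i$. Any state may be chosen initially and after each $\#$. Only *idle* reads $\#$, at cost 2. In state $(i,\pm)$, the letter $\mathrm{inc}_i$ costs $1\pm1$ and $\mathrm{dec}_i$ costs $1\mp1$. All other costs are 1. Inside a block the state is unchanged, except that $(i,+)$ may become *idle* on $\mathrm{dec}_i$, and $(i,-)$ may do so on $\mathrm{zero}_i$. Min can always play the run that stays idle.

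If the counter machine halts, Max repeats its true computation. Every run then pays at least $n+1$ for each block, where $n$ is the block length. So $\tau^*>1$.

If it does not halt, every completed block contains a first wrong test outcome. Consider the run that watches that counter and becomes idle at that letter, using $(i,+)$ for a wrong decrement and $(i,-)$ for a wrong zero test. It spends an unfinished last block idle. It pays at most the length of each completed block, and its excess inside a block is $o(t)$. So $\tau^*\le1$. ∎

**Theorem 5(2).** Let $g,h:\Delta^*\to\{0,1\}^*$ be a nonerasing instance of Post's correspondence problem. The traces of $K$ are $\Delta^\omega\cup\Delta^+a^\omega\cup\Delta^+b^\omega$, and $B$ accepts everything. The machine $T$ is the disjoint union of three parts.

1. The first has one accepting state. It rewrites $x\in\Delta$ to $g(x)$ and both $a$ and $b$ to $\#$, at cost 1 per step.
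2. The second is a copy of the first that has cost 0 and cannot read $b$.
3. The third has cost 0, cannot read $a$, and accepts the pairs $(ub^\omega,v\#^\omega)$ with $v\ne h(u)$. It emits $h(u)$ up to a guessed mismatch or difference in length, and emits any remainder of $v$ while reading $b$'s.

Max can block the second and third parts, so Min must play in the first. The cost is then 0, except on traces $ub^\omega$ with $g(u)=h(u)$, where it is at least 1. Thus $\tau^*\ge1$ if the instance has a solution, and $\tau^*=0$ otherwise. ∎

**Theorem 5(3).** Acceptance by alternating polynomial-space machines is EXPTIME-hard [5]. Assume binary branching, that all computations halt, and that halting configurations repeat forever.

The structure $K$ lets Max spell any word. He is meant to spell successive configurations, each followed by a bit that selects the universal branch. The machine $T$ pairs each letter with a bit chosen by Min, at cost 0. Her bit after a configuration selects the existential branch.

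A polynomial-size NBA accepts if an accepting configuration appears or if it guesses an error. An error is a wrong format, a wrong initial configuration, or a cell inconsistent with its three predecessors and the selected branch. Min can enforce acceptance exactly when the alternating machine accepts. In that case $\tau^*=0$, and otherwise $\tau^*=\infty$. ∎
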